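# A capacity law for counting memories under representational drift

Claude

*Autonomous unpublished manuscript*

A neural count sketch stores how often stimuli have occurred in the synapses of a fixed sensory code, yet codes in cortex and hippocampus change over weeks. Here, we determine how many memories can outlive the code that stored them. We consider independent, uniformly random stimuli in $d$ dimensions, $m$ neurons that are repeatedly replaced from a rotation-invariant ensemble, and a linear read-out with $b$-bit synapses. Over all such ensembles and all learning and repair rules, the number of memories that can be held at signal-to-noise ratio $S$ without re-exposure is

$$\frac{1+o(1)}{S}\,\max_{k\ge1}\ \min(m,D_k)\left(1-4^{-bm/D_k}\right),\qquad D_k\approx d^k/k!.$$

This holds as $d$, $b$ and the capacity grow, with $b\le d$ and $m$ polynomial in $d$. At crossovers between consecutive values of $k$, it holds up to a constant factor. Capacity is thus a staircase in circuit size, with long plateaus on which extra neurons add almost nothing. Finally, we give a circuit of threshold neurons that counts noisy stimuli online, through repeated complete turnover, and attains the optimal exponent.

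---

"That tune again." "It has been years, but I know this smell." Familiarity can persist for a long time without a single reminder. A theory of how the brain counts experiences should explain how the counts last.

Dasgupta, Hattori and Navlakha [1] proposed that counts are kept by a two-layer circuit. A large population encodes each stimulus by random projection and sparsification, and one neuron reads out a weighted sum. This work connected models of recognition memory [2] to the count sketch of computer science [3]. Its authors found support for the circuit in the fly, and suggested that cortex and hippocampus have the same machinery. They also noted that their model assumes a static encoding.

In several mammalian areas this assumption fails. Tuning changes substantially over days to weeks in hippocampus [4], parietal cortex [5] and olfactory cortex [6], a phenomenon called *representational drift*. For a sketch, drift amounts to changing the hash functions after the items have been discarded. Mechanisms that compensate for drift have been proposed [7,8]. To our knowledge, however, there has been no counterpart of the classical capacity theorems for a fixed code [9,10], saying how much the best possible mechanism can preserve.

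Here, we prove such a theorem for random stimuli, rotation-invariant turnover and a linear read-out. The upper bound allows unlimited computation during learning and repair, so it covers any form of internal replay or consolidation that fits in the available bits. A construction matches it, including the leading constant away from crossovers. The main step is a sharp limit on compressing the moments of a random point set. We then build a count sketch that attains the optimal exponent.

## Results

We first define drifting circuits and state the capacity law. We next explain why no repair mechanism can exceed it, and then describe the counting circuit. Complete proofs are in Supplementary Notes 1–4.

### A model of memory in a drifting code

**Stimuli.** The stimuli $X_1,\dots,X_N$ are drawn independently from the uniform distribution $\sigma$ on the unit sphere of $\mathbb R^d$. Each has a fixed valence $y_i\in\{\pm1\}$. Equal valences describe familiarity, and mixed valences describe associative memory. Our bounds hold for every choice.

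**Encoding and drift.** Each of $m$ neurons has a tuning curve $z_j\in L^2(\sigma)$, drawn independently from a law that is invariant under orthogonal maps of the input. An example is $z_j(x)=\mathbf 1[u_j\cdot x\ge t]$ with Gaussian $u_j$. At each step, one neuron is lost together with its synapse, and is replaced by a fresh draw. The schedule is fixed in advance and eventually replaces every neuron.

**Learning and repair.** The read-out is $f(x)=\sum_j w_jz_j(x)$. Each synapse has $2^b$ states, and its state determines $w_j$. The circuit therefore holds $B=bm$ bits. A learning rule sets the initial states as any function of the stimuli, the initial tuning curves and an independent random seed. After each replacement, a repair rule may rewrite all states as any function of the surviving states, the seed, and all past and present tuning curves. The stimuli are not shown again.

**Performance.** We use the customary signal-to-noise ratio [10]. With $\bar f=\int f\,d\sigma$ the mean response to a novel stimulus,

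$$\mathrm{SNR}=\frac{\left(\mathbb E\,\frac1N\sum_i y_i\,(f(X_i)-\bar f)\right)^2}{\mathbb E\int (f-\bar f)^2\,d\sigma}.$$

The *capacity* $N^*$ is the largest $N$ for which some ensemble, learning rule and repair rule keep $\mathrm{SNR}\ge S$ at all times.

Accurate counting requires a constant SNR. Suppose $f$ reports counts with mean squared error at most $1/16$ on both stored and novel stimuli. With all $y_i=1$, the signal is then at least $1/2$ and the denominator is at most $1/16$, so $\mathrm{SNR}\ge4$.

For a static code, $N\cdot\mathrm{SNR}\le m$ (Lemma 6). Real Hebbian weights $w_j=\sum_i y_iz_j(X_i)$ on orthonormal, mean-zero tuning curves give equality. The benchmark without drift is therefore $m/S$.

### Capacity under drift follows a staircase

Let $D_k$ be the dimension of the space $\mathcal H_k$ of spherical harmonics of degree $k$. Thus $D_0=1$, $D_1=d$, and $D_k\sim d^k/k!$ for fixed $k$. Define

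$$\Psi_k=\min(m,D_k)\left(1-4^{-B/D_k}\right),\qquad \Psi=\max_{k\ge1}\Psi_k .$$

**Theorem 1 (capacity law).** *Fix $S>0$ and $L$. Let $d\to\infty$ with $m\le d^L$, $b\le d$, $b\to\infty$ and $\Psi\to\infty$. Then*

$$(1-o(1))\,\Psi/S\ \le\ N^*\ \le\ O(\Psi).$$

*If, for every integer $r\ge0$, the ratio $bm^2/d^{2r+1}$ tends to $0$ or to $\infty$, then $N^*=(1+o(1))\,\Psi/S$.*

The precision $b$ may grow arbitrarily slowly. For illustration, take $m=d^\mu$ with $\mu>1/2$, and $b=d^{o(1)}$. The law alternates between two regimes.

| Circuit size ($r$ an integer) | Asymptotic value of $S\cdot N^*$ | Effect of doubling $m$ |
|---|---|---|
| $r<\mu<r+\frac12$ | $D_r$ | none |
| $r+\frac12<\mu<r+1$ | $(2\ln2)\,bm^2/D_{r+1}$ | fourfold gain |

In terms of exponents, $N^*=d^{\nu(\mu)+o(1)}$, where

$$\nu(\mu)=\max\big(\lfloor\mu\rfloor,\ 2\mu-\lfloor\mu\rfloor-1\big).$$

Drift costs nothing in the exponent when $\mu$ is an integer, and costs a factor of about $\sqrt d$ midway between integers.

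The obvious way to survive drift is to store the stimuli and replay them into the new code. That requires order $d$ bits per stimulus. An optimal circuit uses at most $d^{1/2+o(1)}$, too few to reconstruct a typical stimulus with constant correlation. Thus, familiarity can survive complete turnover without recollection.

### No repair mechanism can exceed the law

The upper bound needs less structure than the model above.

**Assumption 1.** Side information $\Omega_0$ is independent of $X=(X_1,\dots,X_N)$. The memory $M$ is any random variable with at most $2^B$ values, where $B\ge1$. Later events $\Omega_1$ are independent of $(X,M,\Omega_0)$. The read-out $f$ is a function of $(M,\Omega_0,\Omega_1)$ and lies, up to a constant, in $V_0+V_1\subset L^2(\sigma)$, where:

- $V_0$ is determined by $\Omega_0$ and has dimension at most $m_0$;
- $V_1$ is determined by $\Omega_1$, has dimension at most $m$, and has a rotation-invariant law.

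In a drifting circuit, $M$ is the list of synaptic states after learning. The $m_0$ surviving original neurons span $V_0$, and the newcomers span $V_1$. The assumption also covers winner-take-all codes whose Gaussian projections have been completely redrawn. The $B$ bits could even be held in a perfectly stable store elsewhere.

Write $\eta_k=D_k/(Nd)$.

**Theorem 2 (limit on repair).** *For each integer $L\ge1$ there is a constant $C$ with the following property. Under Assumption 1, if $d\ge C$ and $N\le d^L$, then for every $k\ge1$,*

$$N\cdot\mathrm{SNR}\ \le\ m_0+\sum_{j=1}^{k-1}D_j+\frac{Bm}{D_k}\Big(2\ln2+C(\sqrt{\eta_k}+\eta_k)\Big).$$

To see where the law comes from, let $Y_k(x)\in\mathbb R^{D_k}$ list an orthonormal basis of $\mathcal H_k$. Put $\phi_k=Y_k/\sqrt{D_k}$, which is a unit vector at every point. The degree-$k$ *moment* of the stimuli, and the fraction of it that the memory retains, are

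$$T_k=\sum_i y_i\phi_k(X_i),\qquad a_k=\frac1N\,\mathbb E\big|\mathbb E[T_k\mid M,\Omega_0]\big|^2\in[0,1].$$

The whole moment would supply an SNR of $D_k/N$. A fresh code can express at most a fraction $\min(1,m/D_k)$ of it. The memory was written before that code was drawn, so the retained and expressed fractions multiply.

If $T_k$ were Gaussian, Shannon's theorem would give $a_k\le1-4^{-B/D_k}$, and the product would be $\Psi_k/N$. But $T_k$ is built from individual points, and a memory could exploit this by storing some of them or parts of all of them. The next result bounds every such strategy.

**Theorem 3 (compression of moments).** *For each integer $L\ge1$ there is a constant $C$ with the following property. Let $d\ge C$ and $N\le d^L$, and let $M$ and $\Omega_0$ be as in Assumption 1. Then for every $k\ge1$,*

$$\text{(a)}\quad a_k\le\frac{B}{D_k}\Big(2\ln2+C(\sqrt{\eta_k}+\eta_k)\Big),$$

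$$\text{(b)}\quad \sqrt{a_k}\le\sqrt{1-4^{-B/D_k}}+\sqrt{2\eta_k}.$$

Once $Nd\gg D_k$, the moment is therefore asymptotically as hard to compress as a Gaussian vector, at every bit budget. Part (a) handles vanishing rates $B/D_k$, where the error term in (b) can exceed the main term. Its constant does not depend on $k$, which is why Theorem 2 holds for arbitrarily irregular tuning curves.

### A count sketch that survives turnover

The construction behind Theorem 1 searches a random codebook and is not meant to be biological. The following explicit circuit learns online and reports actual counts. Fix a degree $k$.

**Stimulus encoding.** Let $z_j(x)=\mathbf 1[u_j\cdot x\ge t]$ with $u_j\sim\mathcal N(0,I_d)$. The threshold $t$ is any constant with $\Phi^{(k)}(-t)\ne0$, where $\Phi$ is the normal distribution function. This excludes only $k-1$ values, so the active fraction can be an arbitrarily small constant.

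**Synapse weight updating.** Choose disjoint groups $J_1,\dots,J_k$ of input channels, each of size

$$\ell=\left\lfloor\min\big(d/k,\ (m/2^{k+2})^{1/k}\big)\right\rfloor .$$

One may think of the groups as dendritic branches. Weights start at zero, and observing $x$ adds to $w_j$ the integer

$$\Delta_j(x)=\prod_{a=1}^k\ \sum_{i\in J_a}\operatorname{sgn}(u_{ji}x_i).$$

This increment depends only on the currents entering neuron $j$.

**Repair.** When a neuron arrives, find coefficients $\beta_j$ such that $\Delta_{\rm new}(x)=\sum_j\beta_j\Delta_j(x)$ for all $x$, where the sum is over survivors. Set $w_{\rm new}=\sum_j\beta_jw_j$. The coefficients depend only on the wiring and involve no stored stimulus. If there is no solution, reset all weights to zero.

**Frequency decoding.** To model noise, give stimulus $i$ an independent prototype $G_i\sim\mathcal N(0,I_d)$. Each presentation is $v/|v|$, where $v=\sqrt\alpha\,G_i+\sqrt{1-\alpha}\,G'$, the standard Gaussian $G'$ is fresh, and $\alpha\in(0,1]$ is fixed. The output is a weighted sum with a fixed gain:

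$$f(x)=\frac\gamma m\sum_jw_jz_j(x),\qquad \gamma=\frac{d^{k/2}}{\ell^k\,(2\alpha/\pi)^k\,\Phi^{(k)}(-t)} .$$

Presentations and replacements may be interleaved in any order fixed in advance.

**Theorem 4 (counting through drift).** *Fix $k,t,\alpha$ and $p\ge2$, and suppose $\ell\ge1$. The event $\mathcal G$ that no reset occurs in $\tau$ replacements has probability at least $1-\tau\exp(-m/2^{k+4})$. Let $n_i$ be the counts so far, and let $x$ be a fresh presentation of a stimulus with count $n\ge0$. Then*

$$\big\|(f(x)-n)\mathbf 1_{\mathcal G}\big\|_{L^p}\le C\left(\frac{n}{\sqrt\ell}+\sqrt{\frac{\sum_in_i^2}{\min(d^k,\ m^2/d^k)}}\right),$$

*where $C$ depends only on $k,t,\alpha,p$.*

The second term is the usual error of a count sketch [3] of width $\min(d^k,m^2/d^k)$. To obtain the "1-2-3-many" categories of ref. [1], update the weights only when the rounded output is below 3.

**Corollary 5 (optimal exponent for counting).** *Fix $\mu>1/2$, $\alpha\in(0,1]$ and $\varepsilon>0$, and let $m=\lceil d^\mu\rceil$. Consider streams of polynomially many presentations in the noise model above, interleaved with $e^{o(m)}$ replacements.*

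- *For a suitable $k$, the gated circuit counts $d^{\nu(\mu)-\varepsilon}$ distinct stimuli using $O(\log d)$ bits per synapse. With probability $1-o(1)$, every output rounds to $\min(n,3)$. The mean squared error of each output is $o(1)$.*
- *No drifting circuit with $b=d^{o(1)}$ achieves mean squared error at most $1/16$ on all such streams with $d^{\nu(\mu)+\varepsilon}$ distinct stimuli, for large $d$.*

## Discussion

### Summary

In a static code, capacity is proportional to the number of synapses. Under rotation-invariant turnover, it is set by how much of a moment can be both retained and re-expressed. On a plateau, an optimal circuit keeps one moment essentially in full. Between plateaus it keeps part of the next, and each added neuron improves both retention and expression. This accounts for the quadratic growth.

### Experimental questions and testable predictions

First, do drifting circuits sit near the corners of the staircase? With $d=1000$ and $b=4$, the ratio $\Psi/m$ is about $0.10$ at $m=10^4$, nearly $1$ at $m=5\times10^5$, and $0.15$ at $m=5\times10^6$. The middle case has roughly the numbers of receptor types and piriform neurons in the mouse [11]. This is only suggestive, since the theorem is asymptotic and natural odors are not uniformly distributed.

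Second, are long-lived weights a smooth function of tuning? In our counting circuit, $w_j$ is always one low-degree polynomial of the signs of neuron $j$'s input weights. A neuron that changes its tuning should then acquire a predictable output weight without re-exposure.

### Comparison to prior models

The guarantees of ref. [1] cover arbitrary well-separated stimuli and a static code. Ours cover random stimuli and a changing code. Self-healing read-outs [7] and drifting assemblies [8] show how particular plasticity rules can track drift, whereas Theorem 2 bounds all rules that satisfy Assumption 1. Recent work characterizes when a linear read-out exists that restores behavior after a change of code [12], and studies information limits on migrating a recurrent state without replay [13]. Our question is how many memories such a restored read-out can carry, given the bits available to find it.

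Several ingredients have precedents. Polynomial staircases occur in regression with random features [14], without a bit constraint. The product $Bm$ resembles the trade-off for testing equality without shared randomness [15,16]: drift removes the randomness shared between writing and reading. The counting circuit combines higher-order Hebbian storage [17], sign sketches [18] and erasure repair of a polynomial code. Lemma 7 is a form of second-order concentration on the sphere [19]. Theorem 3(b) follows the use of Stein's method for eigenfunctions [20] and moment tensors [21]. The new steps are the reduction from drift to moment compression and the sharp, degree-uniform bound of Theorem 3(a).

### Generality and limitations

Because valences are arbitrary, the law applies to associative read-outs as well as to familiarity. It does not cover drift that is guided by stored memories, anisotropic ensembles, or a decoder that learns its own hidden layer. It also concerns SNR and mean squared error, rather than classification by sign with unbounded responses. Finally, our repair step solves a linear system exactly. Whether a noisy, local rule can attain the same exponent remains open.

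## References

1. Dasgupta, S., Hattori, D. & Navlakha, S. A neural theory for counting memories. *Nat. Commun.* **13**, 5961 (2022).
2. Bogacz, R. & Brown, M. W. Comparison of computational models of familiarity discrimination in the perirhinal cortex. *Hippocampus* **13**, 494–524 (2003).
3. Charikar, M., Chen, K. & Farach-Colton, M. Finding frequent items in data streams. *Proc. ICALP*, 693–703 (2002).
4. Ziv, Y. et al. Long-term dynamics of CA1 hippocampal place codes. *Nat. Neurosci.* **16**, 264–266 (2013).
5. Driscoll, L. N. et al. Dynamic reorganization of neuronal activity patterns in parietal cortex. *Cell* **170**, 986–999 (2017).
6. Schoonover, C. E. et al. Representational drift in primary olfactory cortex. *Nature* **594**, 541–546 (2021).
7. Rule, M. E. & O'Leary, T. Self-healing codes: how stable neural populations can track continually reconfiguring neural representations. *Proc. Natl Acad. Sci. USA* **119** (2022).
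8. Kalle Kossio, Y. F., Goedeke, S., Klos, C. & Memmesheimer, R.-M. Drifting assemblies for persistent memory. *Proc. Natl Acad. Sci. USA* **118** (2021).
9. Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**, 326–334 (1965).
10. Dayan, P. & Willshaw, D. J. Optimising synaptic learning rules in linear associative memories. *Biol. Cybern.* **65**, 253–265 (1991).
11. Srinivasan, S. & Stevens, C. F. The distributed circuit within the piriform cortex makes odor discrimination robust. *J. Comp. Neurol.* **526** (2018).
12. The geometry of behavioural invariance in representational alignment and drift. Preprint, arXiv:2612.40896.
13. Qureshi, K. Information limits of replay-free recurrent state migration. Preprint, arXiv:2611.19345 (2026).
14. Ghorbani, B., Mei, S., Misiakiewicz, T. & Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Stat.* **49**, 1029–1054 (2021).
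15. Newman, I. & Szegedy, M. Public vs. private coin flips in one round communication games. *Proc. STOC* (1996).
16. Babai, L. & Kimmel, P. G. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *Proc. CCC* (1997).
17. Baldi, P. & Venkatesh, S. S. Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.* **58**, 913–916 (1987).
18. Alon, N., Matias, Y. & Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* **58**, 137–147 (1999).
19. Bobkov, S. G., Chistyakov, G. P. & Götze, F. Second-order concentration on the sphere. *Commun. Contemp. Math.* **19** (2017).
20. Meckes, E. On the approximate normality of eigenfunctions of the Laplacian. *Trans. Am. Math. Soc.* **361** (2009).
21. Mikulincer, D. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *Int. Math. Res. Not.* (2022).
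22. Atkinson, K. & Han, W. *Spherical Harmonics and Approximations on the Unit Sphere* (Springer, 2012).
23. Otto, F. & Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361–400 (2000).
24. Ledoux, M., Nourdin, I. & Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25**, 256–306 (2015).
25. Cover, T. M. & Thomas, J. A. *Elements of Information Theory*, 2nd edn (Wiley, 2006).
26. Brieden, A. et al. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48**, 63–105 (2001).
27. Davidson, K. R. & Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
28. O'Donnell, R. *Analysis of Boolean Functions* (Cambridge Univ. Press, 2014).

## Supplementary Note 1: From drift to moments

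We use the following standard facts for $d\ge3$ [22]. The spaces $\mathcal H_k$ are irreducible and pairwise inequivalent under the orthogonal group. Their dimensions are nondecreasing, with $D_k\le d^k$. They are eigenspaces of the negative Laplacian, with eigenvalues $\lambda_k=k(k+d-2)$. Moreover,

$$\phi_k(x)\cdot\phi_k(x')=P_k(x\cdot x'),\qquad P_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^k, \tag{1}$$

where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Also $P_k'(1)=\lambda_k/(d-1)$. The squared modulus of the base in (1) is at most $\min(1,t^2+U^2)$, so

$$|P_k(t)|\le\mathbb E\,(t^2+U^2)^{j/2}\qquad(0\le j\le k). \tag{2}$$

**Lemma 6.** *Under Assumption 1, there are numbers $0\le m_j\le D_j$, with $\sum_{j\ge1}m_j\le\mathbb E\dim V_1\le m$, such that*

$$N\cdot\mathrm{SNR}\le m_0+\sum_{j\ge1}m_ja_j .$$

*Proof.* Subtract the mean from every function in $V_0$ and $V_1$. This preserves the assumptions. Let $g_i$ be the density of $X_i$ given $(M,\Omega_0)$. It is bounded by the reciprocal of the conditional probability of the observed value of $M$, so it lies in $L^2(\sigma)$. Conditioning also on $\Omega_1$ does not change it. With $g=N^{-1}\sum_iy_i(g_i-1)$, the signal equals $\mathbb E\langle g,f-\bar f\rangle$.

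Write $V_0+V_1$ as an orthogonal sum $V'\oplus V_1$, where $\dim V'\le m_0$, and let $\Pi$ denote orthogonal projection. By Cauchy–Schwarz,

$$\mathrm{SNR}\le\mathbb E\|\Pi_{V'}g\|^2+\mathbb E\|\Pi_{V_1}g\|^2 .$$

Let $e$ be a mean-zero unit function determined by $(\Omega_0,\Omega_1)$. Then $\langle g,e\rangle$ is a conditional expectation of $N^{-1}\sum_iy_ie(X_i)$, so its second moment is at most $1/N$. Summing over an orthonormal basis of $V'$ bounds the first term by $m_0/N$.

The operator $Q=\mathbb E\,\Pi_{V_1}$ is self-adjoint, commutes with orthogonal maps, and satisfies $0\preceq Q\preceq I$. By Schur's lemma it acts on each $\mathcal H_j$ as a scalar, which we call $m_j/D_j$. Its trace is $\sum_jm_j$. Since $V_1$ is independent of $g$, the second term equals

$$\sum_j\frac{m_j}{D_j}\,\mathbb E\|\Pi_{\mathcal H_j}g\|^2=\sum_j\frac{m_j}{D_j}\cdot\frac{D_j}{N^2}\,\mathbb E\big|\mathbb E[T_j\mid M,\Omega_0]\big|^2=\frac1N\sum_jm_ja_j .\qquad\square$$

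**Proof of Theorem 2, given Theorem 3.** The right side of Theorem 3(a) is

$$\frac{(2\ln2)B}{D_k}+\frac{CB}{\sqrt{D_kNd}}+\frac{CB}{Nd}, \tag{3}$$

which is nonincreasing in $k$. In Lemma 6, use (3) for $j\ge k$, and use $m_ja_j\le D_j$ for $j<k$. $\square$

## Supplementary Note 2: Compressing moments

All bounds in this note hold conditionally on $\Omega_0$, so we omit it. A polynomial $p$ of degree $k$ restricts to a trigonometric polynomial of degree at most $k$ on each great circle. Bernstein's inequality therefore gives, on the sphere,

$$|\nabla p|\le k\|p\|_\infty,\qquad\|\nabla^2p\|_{\rm op}\le k^2\|p\|_\infty. \tag{4}$$

We also use the transport inequality $W_2^2(\pi,\sigma)\le2\,\mathrm{KL}(\pi\|\sigma)/(d-2)$ for the geodesic distance [23].

**Lemma 7.** *If $p\in\mathcal H_k$ with $k\ge1$, and $q=\mathrm{KL}(\pi\|\sigma)$, then*

$$\Big|\int p\,d\pi\Big|\le\sqrt{2q}\,\|p\|_2+\frac{2k^{3/2}q}{d-2}\,\|p\|_\infty .$$

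*Proof.* Assume $p\neq0$ and $0<q<\infty$. Put $\Lambda(s)=\ln\int e^{sp}d\sigma$ and $d\pi_s=e^{sp-\Lambda(s)}d\sigma$. The divergence $h(s)=\mathrm{KL}(\pi_s\|\sigma)=s\Lambda'(s)-\Lambda(s)$ increases continuously from $0$ for $s\ge0$. Integration by parts gives

$$\Lambda'(s)=\frac{s}{\lambda_k}\int|\nabla p|^2\,d\pi_s .$$

By (4), $|\nabla p|$ is $k^2\|p\|_\infty$-Lipschitz. Coupling $\pi_s$ optimally with $\sigma$ yields

$$\|\nabla p\|_{L^2(\pi_s)}\le\sqrt{\lambda_k}\,\|p\|_2+k^2\|p\|_\infty\sqrt{2h(s)/(d-2)} .$$

Since $\lambda_k\ge k(d-2)$, it follows that $\Lambda'(s)\le sv^2$ whenever $h(s)\le q$, where

$$v=\|p\|_2+k^{3/2}\|p\|_\infty\sqrt{2q}/(d-2).$$

The entropy inequality gives $\int p\,d\pi\le(q+\Lambda(s))/s$ for every $s>0$. Let $s_*=\sqrt{2q}/v$.

- If $h(s_*)\le q$, then $\Lambda(s_*)\le s_*^2v^2/2=q$. The bound at $s_*$ is at most $\sqrt{2q}\,v$.
- Otherwise, $h(s)=q$ for some $s<s_*$. The bound at this $s$ equals $\Lambda'(s)\le s_*v^2=\sqrt{2q}\,v$.

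The same argument applies to $-p$. $\square$

**Lemma 8.** *Let $Z=\sup_{|x|=1}|T_k\cdot\phi_k(x)|$. Then $\|Z\|_{L^2}\le C_k\big(1+\sqrt{Nd/D_k}\big)$.*

*Proof.* For $k=1$, $\mathbb EZ^2=N$. Let $k\ge2$, fix $x$, and put $t=x\cdot X_1$ and $\xi=P_k(t)$. Then $\mathbb E\xi=0$. The even moments of $\sqrt d\,t$ and $\sqrt{d-1}\,U$ are at most those of a standard normal. Together with (2), this gives

$$\mathbb E\xi^4\le C_kd^{-2k},\qquad|\xi|\le t^2+\frac1{d-1},\qquad\mathbb Ee^{dt^2/4}\le\sqrt2 .$$

For $|s|\le d/8$, Cauchy–Schwarz now yields

$$\mathbb Ee^{s\xi}\le1+\tfrac12s^2\,\mathbb E\big[\xi^2e^{|s\xi|}\big]\le\exp(C_ks^2d^{-k}).$$

By Chernoff's bound, $|T_k\cdot\phi_k(x)|\le C_k\big(\sqrt{Nu/d^k}+u/d\big)$ except with probability $2e^{-u}$.

Take a geodesic $1/(2k)$-net of the sphere with at most $(Ck)^d$ points. By (4), $Z$ is at most twice the maximum over this net. Take a union bound with $u=d\ln(Ck)+u'$, integrate over $u'\ge0$, and use $D_k\le d^k$. $\square$

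**Proof of Theorem 3(a).** Put $K=4L+2$. All constants depend only on $L$.

*Degrees $k\le K$.* Let $\iota$ be minus the natural logarithm of the probability of the observed value of $M$. Then $\mathbb E\iota\le B\ln2$ and $\Pr(\iota>B\ln2+u)\le e^{-u}$. Hence $\|\iota\|_{L^2}\le3B$.

Given $M$, the density of $X$ is at most $e^\iota$, so its divergence from $\sigma^N$ is at most $\iota$. Divergence from a product measure is superadditive. The divergences $q_i$ of the conditional marginals therefore satisfy $\sum_iq_i\le\iota$.

Let $A=\mathbb E[T_k\mid M]$ and $p=A\cdot\phi_k\in\mathcal H_k$. Then $\|p\|_2=|A|/\sqrt{D_k}$. The key observation is that $p$ is a conditional average of the polynomials in Lemma 8, so $\|p\|_\infty\le\mathbb E[Z\mid M]$. Applying Lemma 7 to each conditional marginal,

$$\begin{aligned}
Na_k=\mathbb E[A\cdot T_k]&=\mathbb E\sum_iy_i\,\mathbb E[p(X_i)\mid M]\\
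&\le\mathbb E\Big[\sqrt{2N\iota/D_k}\;|A|\Big]+\frac Cd\,\mathbb E[\iota Z]\\
&\le\sqrt{\frac{(2\ln2)NB}{D_k}\cdot Na_k}+\frac{CB}{d}\Big(1+\sqrt{Nd/D_k}\Big).
\end{aligned}$$

Bound the first square root by the average of its two factors, and rearrange. This gives (3).

*Degrees $k>K$.* By (2), $|P_k(t)|\le C(t^K+d^{-K/2})$. Since $K$ is even, expanding (1) and applying Young's inequality gives

$$P_K(t)\ge t^K-C\sum_{j=1}^{K/2}t^{K-2j}d^{-j}\ge\tfrac12t^K-Cd^{-K/2}.$$

Thus $|P_k(t)|\le C_1P_K(t)+C_2d^{-K/2}$ on $[-1,1]$, with positive constants that do not depend on $k$.

Let $X'$ be a conditionally independent copy of $X$ given $M$. Let $a_K^+$ denote $a_K$ for the same $M$, with all valences set to $+1$. Then

$$Na_k=\mathbb E\sum_{i,j}y_iy_jP_k(X_i\cdot X'_j)\le C_1Na_K^++C_2N^2d^{-K/2}.$$

For large $d$ we have $\eta_K\ge1$, so the first case gives $Na_K^+\le CB/d$. Also $N^2d^{-K/2}\le1/d$. Hence $a_k\le CB/(Nd)$, which implies (3). $\square$

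**Proof of Theorem 3(b).** Write $D=D_k$, $\lambda=\lambda_k$ and $W=\sqrt{D/N}\,T_k$. Let $J(x)$ be the $D\times D$ Gram matrix of the gradients of the coordinates of $Y_k$. Then $\mathbb EJ(X_1)=\lambda I$. Differentiating (1) in $x$ and $x'$ shows that $J(x)$ has $d-1$ nonzero eigenvalues, each equal to $\lambda D/(d-1)$.

Put $\Gamma=(N\lambda)^{-1}\sum_iJ(X_i)$. Integration by parts on the product of spheres gives $\mathbb E[W\psi(W)]=\mathbb E[\Gamma\nabla\psi(W)]$ for smooth $\psi$. That is, $\mathbb E[\Gamma\mid W]$ is a Stein kernel for $W$.

The $W_2$ distance from a centered law to the standard Gaussian is at most the $L^2$ Hilbert–Schmidt distance from its Stein kernel to $I$ [24, Proposition 3.1]. We can therefore couple $(W,M)$ with a standard Gaussian $G\in\mathbb R^D$ so that

$$\mathbb E|W-G|^2\le\mathbb E\|\Gamma-I\|_{\rm HS}^2\le\frac{\mathbb E\|J(X_1)\|^2_{\rm HS}}{N\lambda^2}=\frac{D^2}{N(d-1)}\le2\eta_kD .$$

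Since $M$ carries at most $B$ bits, the Gaussian distortion–rate bound [25] gives $\mathbb E|G-\mathbb E[G\mid M]|^2\ge D\,4^{-B/D}$. Consequently,

$$\sqrt{Da_k}=\|\mathbb E[W\mid M]\|_{L^2}\le\sqrt{D(1-4^{-B/D})}+\sqrt{2\eta_kD}.\qquad\square$$

## Supplementary Note 3: Proof of the capacity law

### Lower bound

Fix $\varepsilon\in(0,1/2)$. Let $k$ attain the maximum in $\Psi$, and write $D=D_k$ and $T=T_k$. Both $m$ and $D$ tend to infinity. Use the tuning curves $z_j=\xi_j\cdot Y_k$ with $\xi_j\sim\mathcal N(0,I_D/D)$. Their law is rotation-invariant.

*Storage.* Reserve a constant number $b_0=b_0(\varepsilon)$ of bits in each synapse for its weight. Use the remaining bits of $m-1$ synapses to hold an index of $B'=(b-b_0)(m-1)=(1-o(1))B$ bits. The last synapse holds their bitwise parity. The index can then be restored after every replacement.

The seed supplies $2^{B'-1}$ independent uniform unit vectors in $\mathbb R^D$, together with their negatives. Store the index of the vector $A$ that maximizes $A\cdot T$. This maximum is nonnegative.

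For $\sqrt{2/D}\le s<1$, the cap of unit vectors with first coordinate at least $s$ has measure at least $(1-s^2)^{(D-1)/2}/(6s\sqrt D)$ [26]. Take $s^2=1-4^{-(1-\varepsilon)B/D}$. Then $s^2D\to\infty$, and the cap has measure at least $2^{-(1-\varepsilon)B}/(6\sqrt{2B})$. So, conditionally on $T$, we have $A\cdot T\ge s|T|$ with probability $1-o(1)$.

Next, $\mathbb E|T|^2=N$ and $\mathbb E|T|^4=N^2+2N(N-1)/D$. Hölder's inequality gives $\mathbb E|T|\ge\sqrt{N/(1+2/D)}$. Using the concavity of $u\mapsto1-4^{-u}$, we obtain

$$(\mathbb E[A\cdot T])^2\ge(1-o(1))(1-\varepsilon)\,N\,(1-4^{-B/D}). \tag{5}$$

*Weights.* Put $n=\min(m,\lfloor(1-\varepsilon)D\rfloor)$ and $\rho=n/D$. Only the first $n$ neurons receive nonzero weights. At a given time, let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_n$, and let $\Pi$ project onto their span. The matrix $\Xi$ is independent of $(X,A)$, so

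$$\mathbb E|\Pi A|^2=\rho,\qquad\mathbb E|\Pi A|^4\le3\rho^2.$$

With probability $1-o(1)$, the singular values of $\Xi$ lie in $[1-\sqrt\rho-o(1),\,1+\sqrt\rho+o(1)]$ [27]. The event $\mathcal E$ that they lie in $[\varepsilon/4,3]$ therefore has probability $1-o(1)$.

Let $w^*=\mathbf 1_{\mathcal E}(\Xi^\top\Xi)^{-1}\Xi^\top A$, so that $\Xi w^*=\Pi A$ on $\mathcal E$. The vector $w^*$ is spherically symmetric in $\mathbb R^n$ and has norm at most $4|\Pi A|/\varepsilon$. Hence $\mathbb E(\sqrt D\,w_j^*)^4\le9(4/\varepsilon)^4$.

Clipping and rounding $\sqrt D\,w_j^*$ to a fixed grid of $2^{b_0}$ points thus gives weights with $\mathbb E(w_j-w_j^*)^2\le\varepsilon^2/(10D)$, for a suitable $b_0(\varepsilon)$. The learning and repair rules install these weights. With $F=\Xi w$, for large $d$,

$$\mathbb E|F-\Pi A|^2\le0.9\,\varepsilon^2\rho+o(\rho)\le\varepsilon^2\rho .$$

Here the grid contains zero, so $F=0$ off $\mathcal E$. Since $F\cdot A=F\cdot\Pi A$, it follows that

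$$\kappa:=\mathbb E[F\cdot A]\ge(1-\varepsilon)\rho,\qquad\mathbb E|F|^2\le(1+\varepsilon)^2\rho .$$

Applying the same orthogonal map to $\Xi$ and $A$ leaves $w$ unchanged. Hence $\mathbb E[F\mid X,A]=\kappa A$.

The read-out $f=F\cdot Y_k$ has mean zero and variance $|F|^2$, and its signal is $\sqrt D\,\kappa\,\mathbb E[A\cdot T]/N$. By (5), at every time,

$$N\cdot\mathrm{SNR}\ge(1-o(1))\frac{(1-\varepsilon)^4}{(1+\varepsilon)^2}\,\Psi .$$

As $\varepsilon$ is arbitrary and $\Psi\to\infty$, we get $N^*\ge(1-o(1))\Psi/S$.

### Upper bound

Let $N=N^*$. Define $r$ by $D_r\le m<D_{r+1}$, and put $k=r+1$. By passing to subsequences, we may assume that $r$ is constant and that $B/D_k$ converges in $[0,\infty]$.

Apply Lemma 6 after complete turnover, when $m_0=0$. It gives $N\le m/S$, so Theorem 3 applies. It also gives

$$NS\le\sum_{j=1}^rD_j+m\sup_{j\ge k}a_j . \tag{6}$$

If $r\ge1$, then $B/D_r\ge b\to\infty$, so $\Psi_r\sim D_r\sim\sum_{j=1}^rD_j$. In all cases, the lower bound on $N$ gives $\eta_k=O(D_r/\Psi)=O(1)$. By (3) and $a_j\le1$,

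$$m\sup_{j\ge k}a_j=O\big(m\min(1,B/D_k)\big)=O(\Psi_k).$$

This proves $N=O(\Psi)$.

For the leading constant, note that $\Psi_k$ has the same order as $\min(m,\,bm^2/d^{r+1})$, and that $\Psi_j$ is nonincreasing for $j\ge k$.

*Case 1: $bm^2/d^{2r+1}\to0$.* Then $\Psi_k=o(D_r)$. Since $\Psi\to\infty$, we must have $r\ge1$. Now (6) gives $NS\le(1+o(1))\Psi_r$.

*Case 2: $bm^2/d^{2r+1}\to\infty$.* Since $b\le d$, also $m/d^r\to\infty$. Hence $\Psi_k/D_r\to\infty$. The sum in (6) is then $o(\Psi_k)$, and $\eta_k\to0$. It remains to show that

$$\sup_{j\ge k}a_j\le(1+o(1))(1-4^{-B/D_k}).$$

- If $B/D_k\to0$, this follows from (3).
- If $B/D_k\to\infty$, it follows from $a_j\le1$.
- If the limit is finite and positive, Theorem 3(b) handles $j=k$, and (3) at degree $k+1$ gives $\sup_{j>k}a_j=o(1)$.

This completes the proof of Theorem 1. $\square$

## Supplementary Note 4: Analysis of the counting circuit

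We use three standard facts.

- Independent centered variables in a Hilbert space satisfy $\|\sum_i\xi_i\|_{L^p}^2\le C_p\sum_i\|\xi_i\|_{L^p}^2$ for $p\ge2$ (Marcinkiewicz–Zygmund).
- A degree-$k$ polynomial in independent uniform signs has $L^p$ norm at most $(p-1)^{k/2}$ times its $L^2$ norm (Bonami) [28].
- A nonzero multilinear polynomial of degree $k$ is nonzero on at least a $2^{-k}$ fraction of sign vectors [28].

**Proof of Theorem 4.** Let $R=\ell^k$, which has the same order as $\min(d^k,m)$. For $I\in J_1\times\dots\times J_k$, put $\chi_I(u)=\prod_{i\in I}\operatorname{sgn}u_i$. This defines $\chi(u)\in\{\pm1\}^R$ almost surely, and $\Delta_j(x)=\chi(x)\cdot\chi(u_j)$.

Until a reset occurs, both learning and repair preserve the identity

$$w_j=\Theta\cdot\chi(u_j),\qquad\Theta=\sum_{\text{observations }x'}\chi(x'). \tag{7}$$

*Repair.* A repair succeeds if the $m-1$ surviving vectors $\chi(u_j)$ span $\mathbb R^R$. Reveal them one at a time. While their span is a proper subspace, choose a nonzero vector orthogonal to it. By the third fact, the next vector increases the rank with probability at least $2^{-k}$. Since $(m-1)2^{-k}\ge m2^{-k-1}\ge2R$, Chernoff's bound gives failure probability at most $\exp(-m/2^{k+4})$. A union bound proves the first claim.

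It now suffices to bound the error when the weights are given by (7). At any fixed time, the $u_j$ are independent Gaussians, independent of all presentations.

*Mean response.* Put $\kappa_I(x)=\mathbb E_u\big[\mathbf 1[u\cdot x\ge t]\,\chi_I(u)\big]$, so that $\mathbb E_uf(x)=\gamma\,\Theta\cdot\kappa(x)$. Let $x_I$ be the restriction of $x$ to $I$, and suppose $|x_I|\le1/2$. Given $u_I$, the neuron fires with probability $H(u_I\cdot x_I)$, where

$$H(s)=\Phi\Big((s-t)\big/\sqrt{1-|x_I|^2}\Big).$$

Averaging over the signs of $u_I$ produces a $k$-fold finite difference. With $\theta_i$ independent and uniform on $[-1,1]$,

$$\kappa_I(x)=\mathbb E\Big[\prod_{i\in I}|u_i|x_i\cdot H^{(k)}\Big(\sum_{i\in I}\theta_i|u_i|x_i\Big)\Big]=\big(c_0+O(|x_I|)\big)\prod_{i\in I}x_i ,$$

where $c_0=(2/\pi)^{k/2}\Phi^{(k)}(-t)$.

Now write $x=v/|v|$ with $v$ standard Gaussian. The variable $|v|-\sqrt d$ has bounded moments. The events $|x_I|>1/2$ and $|v|<\sqrt d/2$ have exponentially small probability, and $|\kappa_I|\le1$ always. Therefore

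$$\Big\|d^{k/2}\kappa_I(x)-c_0\prod_{i\in I}v_i\Big\|_{L^p}\le Cd^{-1/2}. \tag{8}$$

In particular, $\|\kappa(x)\|_{L^p}\le C\sqrt{R/d^k}$.

*Signal.* Let $x'=v'/|v'|$ be an earlier presentation of the queried stimulus. By (8), up to an $L^p$ error of $O(d^{-1/2})$,

$$\gamma\,\chi(x')\cdot\kappa(x)=\prod_{a=1}^k\left(\frac1{\ell\,\alpha\sqrt{2/\pi}}\sum_{i\in J_a}v_i\operatorname{sgn}v_i'\right).$$

The summands are independent, with mean $\alpha\sqrt{2/\pi}$ and bounded moments. The product is therefore $1+O(\ell^{-1/2})$ in $L^p$. The $n$ earlier presentations together contribute $n+O(n/\sqrt\ell)$.

*Interference.* Write $\Theta=\sum_i\Theta^{(i)}$, grouping observations by stimulus. The $\Theta^{(i)}$ are independent and centered, with $|\Theta^{(i)}|\le n_i\sqrt R$. For stimuli other than the queried one, they are also independent of $x$. Given $x$, Bonami's inequality bounds the $L^p$ norm of each such $\Theta^{(i)}\cdot\kappa(x)$ by $Cn_i|\kappa(x)|$. Since $|\gamma|\le Cd^{k/2}/R$, their total contribution has $L^p$ norm at most

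$$C\sqrt{\textstyle\sum_in_i^2/R}.$$

*Sampling of neurons.* Given all presentations, $f(x)/\gamma$ is an average of $m$ independent terms, each with $L^p$ norm at most $C|\Theta|$. Also $\|\Theta\|_{L^p}\le C\sqrt{R\sum_in_i^2}$. Hence

$$\|f(x)-\gamma\,\Theta\cdot\kappa(x)\|_{L^p}\le C\sqrt{\frac{d^k\sum_in_i^2}{Rm}}.$$

Finally, $\min(R,\,Rm/d^k)$ has the same order as $\min(d^k,\,m^2/d^k)$. Adding the three errors proves the theorem. $\square$

**Proof of Corollary 5.** Choose $k\in\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$, with $k\ge1$, so that $\min(d^k,m^2/d^k)$ has order $d^{\nu(\mu)}$.

Consider a reference circuit that inserts exactly the first three presentations of each stimulus. Its counts are at most 3. By Theorem 4, there is a $\delta>0$ such that, absent resets, its error at each presentation is $O(d^{-\delta})$ in every fixed $L^p$. Apply Markov's inequality with large $p$, and take a union bound over presentations. The probability of any reset or rounding error is then smaller than every inverse power of $d$.

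Outside this event, the gated circuit makes the same updates as the reference circuit, by induction. By (7), applied since the last reset, its weights are always polynomially bounded integers. Its outputs are polynomially bounded too. This gives both the $O(\log d)$ precision and the $o(1)$ mean squared error.

For the converse, present $N$ stimuli once each and replace every neuron. Then query either a stored stimulus or a novel one. Let $X_i$ be the presentation that would be used to query stimulus $i$. These vectors are independent and uniform, and Assumption 1 holds with $m_0=0$.

Mean squared error at most $1/16$ implies $\mathrm{SNR}\ge4$, so $N\le m/4$ by Lemma 6. Take $k=\lfloor\mu\rfloor+1$. Either $N<d^{k-1}$, or $\eta_k\le1$ and Theorem 2 gives $N=O(d^{k-1}+bm^2/d^k)$. In both cases, $N\le d^{\nu(\mu)+o(1)}$. $\square$
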